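# The Master Theorem Beyond ω: Optimal Deterministic Automata and Synthesis for LTL over All Limit Ordinals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Master Theorem of Esparza, Křetínský and Sickert describes what happens to an LTL formula in the limit of an ω-word. We ask what happens if the word continues after the limit. We extend their "after" function to words of any ordinal length, and use a transfinite version of the theorem to compute it at limit positions. For every future-time LTL formula this yields one deterministic automaton, of asymptotically optimal (double exponential) size, that recognizes its models of every limit length, countable or not. We then prove in ZFC that, for every limit ordinal $\alpha$, games of length $\alpha$ with such objectives are determined, and that finding the winner is 2EXPTIME-complete. For $\alpha\ge\omega^\omega$, finite-state strategies suffice in all these games exactly when $\alpha$ has uncountable cofinality. Determinacy and decidability extend to first-order objectives. For monadic second-order objectives, determinacy at $\omega_1$ is known to be unprovable in ZFC.

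## 1 Introduction

Linear temporal logic (LTL) is usually interpreted over words of length $\omega$. Systems with several time scales, in which infinitely many steps can precede another step, are described by words indexed by larger ordinals [8]. Satisfiability over such words is well understood: formulas translate into nondeterministic automata of exponential size, and the problem is PSPACE-complete [9, 16].

Less is known about deterministic automata and synthesis. Büchi determinized automata on countable ordinals [3]. Rabinovich proved that games of countable length $\alpha$ with monadic second-order (MSO) objectives are determined and decidable [14]. The finite-state strategies that exist for $\omega$ [4] are available for all these games only if $\alpha<\omega^\omega$ [14, 15]. These results concern MSO, where the complexity is non-elementary. They also cannot be extended to $\omega_1$, because it is consistent with ZFC that an MSO game of that length is undetermined [12].

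Over $\omega$, Esparza, Křetínský and Sickert [11] translate LTL directly into deterministic automata. Their function $\mathit{af}(\varphi,u)$ gives what remains of $\varphi$ after a finite word $u$, and their Master Theorem handles the single limit at the end of the word. This suggests a question. *What is $\mathit{af}(\varphi,u)$ when $u$ is itself infinite, and can a finite automaton keep track of it?* We answer it for the logic of [11], which has future operators only, and obtain the following results.

**A Limit Rule.** The function $\mathit{af}$ extends to all ordinal lengths, but its value at a limit is not determined by its earlier values. A transfinite Master Theorem recovers it from the earlier values for an exponential family of variants of $\varphi$ (Theorem 4.3 and Corollary 4.4).

**Asymptotic Optimality.** A formula of length $n$ has one deterministic automaton with $2^{2^{O(n)}}$ states that is correct on words of every limit length (Theorem 5.3). This size is already necessary for length $\omega$.

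**Synthesis at Every Limit Length.** LTL games of any limit length $\alpha$ are determined. The winner can be computed in double exponential time from the formula and a finite code of $\alpha$, and the problem is 2EXPTIME-hard for each fixed $\alpha$ (Theorem 7.1). First-order games are also determined and decidable (Theorem 7.3).

**Finite Memory at Uncountable Cofinality.** All lengths of uncountable cofinality have the same winner, who wins all of them with one finite-state strategy. At every other limit length $\alpha\ge\omega^\omega$, some LTL game requires infinite memory (Theorem 7.2). So for LTL the Büchi–Landweber theorem fails at $\omega^\omega$ and holds again at $\omega_1$.

**Structure of the Paper.** Section 2 fixes notation. Section 3 extends $\mathit{af}$ to transfinite words, and Section 4 proves the limit rule. Section 5 constructs the automaton. Section 6 solves games on automata of this kind, and Section 7 applies the solution to synthesis. Section 8 discusses related work. We work in ZFC throughout.

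## 2 Preliminaries

### 2.1 Transfinite Words and Automata

A *word* $u$ over a finite alphabet $\Sigma$ is a sequence of letters $u[i]$, $i<|u|$, where $|u|$ is an ordinal. We write $u_{ij}$ for the factor on the positions $[i,j)$, and $u_i$ for the suffix starting at $i$. A *limit* is a nonzero limit ordinal. Something happens *cofinally* below a limit $\lambda$ if it happens at arbitrarily large positions below $\lambda$.

A deterministic *ordinal automaton* has a finite set $Q$ of states, an initial state, a set of accepting states, and functions $\delta\colon Q\times\Sigma\to Q$ and $\lim\colon 2^Q\to Q$. A run on $u$ is a sequence $(q_i)_{i\le|u|}$ with $q_{i+1}=\delta(q_i,u[i])$ and, at limits, $q_\lambda=\lim(C)$, where $C$ is the set of states occurring cofinally below $\lambda$. A word is accepted if the run from the initial state ends in an accepting state.

We mostly use a special case, adapted from [7]. A *priority automaton* has functions $p\colon Q\to\mathbb N$ and $\ell\colon Q\to Q$ in place of $\lim$. A state is *dominant* at $\lambda$ if it has the least priority $p$ among the states cofinal below $\lambda$. A run must satisfy
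$$q_\lambda=\ell(q)\quad\text{for every state $q$ that is dominant at }\lambda .$$
The automaton is *coherent* if every word has a run from every state. This run is then unique.

### 2.2 Linear Temporal Logic

Formulas are given by
$$\varphi::=\mathbf{tt}\mid\mathbf{ff}\mid a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\mathbf U\varphi\mid\varphi\mathbf W\varphi\mid\varphi\mathbf M\varphi\mid\varphi\mathbf R\varphi ,$$
with the abbreviations $\mathbf F\psi=\mathbf{tt}\,\mathbf U\psi$ and $\mathbf G\psi=\mathbf{ff}\,\mathbf R\psi$. The alphabet is $\Sigma=2^{Ap}$, where $Ap$ is the set of atomic propositions of the formula. Formulas are interpreted on words $w$ of limit length. Literals and Boolean connectives have their usual meaning, and:

- $w\models\mathbf X\psi$ iff $w_1\models\psi$;
- $w\models\psi_1\mathbf U\psi_2$ iff there is $k<|w|$ such that $w_k\models\psi_2$ and $w_j\models\psi_1$ for all $j<k$;
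- $w\models\psi_1\mathbf M\psi_2$ iff there is $k<|w|$ such that $w_k\models\psi_1$ and $w_j\models\psi_2$ for all $j\le k$;
- $w\models\psi_1\mathbf W\psi_2$ iff $w\models\psi_1\mathbf U\psi_2$, or $w_j\models\psi_1$ for all $j<|w|$;
- $w\models\psi_1\mathbf R\psi_2$ iff $w\models\psi_1\mathbf M\psi_2$, or $w_j\models\psi_2$ for all $j<|w|$.

The operators $\mathbf U,\mathbf M$ are *strong*, and their respective *partners* $\mathbf W,\mathbf R$ are *weak*. A formula rooted in one of them is a strong or weak *fixed-point formula*. A *$\mu$-formula* contains no weak operator, and a *$\nu$-formula* contains no strong one. As in [11], a formula is *proper* if it is a literal or is rooted in a temporal operator. A *strict* subformula of $\psi$ is one different from $\psi$.

Since positions are well-ordered, fixed-point formulas have a second description. A position is *decisive* for $\psi_1\mathbf U\psi_2$ and $\psi_1\mathbf W\psi_2$ if $\psi_2$ holds or $\psi_1$ fails there. It is decisive for $\psi_1\mathbf M\psi_2$ and $\psi_1\mathbf R\psi_2$ if $\psi_1$ holds or $\psi_2$ fails there. The formula has the truth value of $\psi_2$ at the first decisive position. If there is none, a strong formula is false and a weak formula is true. In particular the usual dualities hold, so we may use negation as an abbreviation.

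### 2.3 Games

Let $Ap$ be partitioned into inputs and outputs. In each round $i<\alpha$ of a *game of length $\alpha$*, Environment chooses the inputs of the letter $w[i]$, and then Controller chooses its outputs. Both see all earlier moves. Controller wins if $w$ satisfies the objective. The game is *determined* if one of the players has a winning strategy. A strategy is *finite-state* if its move depends only on the state that a fixed ordinal automaton reaches on the earlier rounds and, for Controller, on the current inputs.

Every ordinal is uniquely of the form $\alpha=\omega^\omega\cdot\beta+\rho$ with $\rho<\omega^\omega$. The *code* of $\alpha$ has two parts. The first is the Cantor normal form of $\rho$, with numbers in binary. The second says whether $\omega^\omega\cdot\beta$ is zero, has cofinality $\omega$, or has uncountable cofinality.

We also use ordinary parity games of length $\omega$, in which Controller wins if the least rank seen infinitely often is even. In such a game each player has one positional strategy that wins from all of that player's winning region, and the two regions cover the game. With $k$ ranks, the regions are given by $k$ nested fixed points of the one-step forcing operator [10].

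## 3 The "after" Function on Transfinite Words

A *boundary* $x$ assigns truth values to proper formulas, and hence, propositionally, to all formulas. It plays the role of an unknown continuation of a word. The two constant boundaries are written $\mathbf 0$ and $\mathbf 1$.

**Definition 3.1.** For a word $u$ of any length, $u\models_x\psi$ is defined as follows. If $u$ is empty, it means $x(\psi)=1$. Otherwise we use the clauses of Section 2.2 with $\models_x$ in place of $\models$, except that a fixed-point formula $\psi$ with no decisive position below $|u|$ gets the value $x(\psi)$. We define $\mathit{af}(\psi,u)$ as the Boolean function that maps $x$ to the truth value of $u\models_x\psi$.

For example, $\psi=\psi_1\mathbf U\psi_2$ holds iff it has a witness $k<|u|$, or $x(\psi)=1$ and $\psi_1$ holds at all positions. The other three operators have similar positive descriptions. So $\mathit{af}(\psi,u)$ is a monotone function of the proper subformulas of $\psi$, that is, a formula up to propositional equivalence. For a single letter the definition gives the expansion laws of [11]. By part (1) of the next lemma, it therefore agrees with [11] on all finite words.

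Let $\psi^x$ be the result of giving each fixed-point subformula $\chi$ of $\psi$ the weak version of its operator if $x(\chi)=1$, and the strong version otherwise.

**Lemma 3.2.**

1. $\mathit{af}(\psi,uv)$ is obtained from $\mathit{af}(\psi,u)$ by substituting $\mathit{af}(\chi,v)$ for each variable $\chi$.
2. If $|u|$ is a limit, then $u\models_x\psi$ iff $u\models\psi^x$.
3. If $|u|$ is a limit, then $\mathit{af}(\psi,u)$ is the constant $b$ iff $\mathit{af}(\psi,u_{0j})$ is the constant $b$ for some $j<|u|$.

*Proof.* (1) Let $y(\chi)$ be the truth value of $v\models_x\chi$. We show by induction on $\psi$ that $uv\models_x\psi$ iff $u\models_y\psi$, for all $u$. Only fixed-point formulas need an argument. By induction, both sides have the same decisive positions inside $u$, with the same values of $\psi_2$. If there is no such position, both sides have the value $y(\psi)$.

(2) The operator $\mathbf X$ never reaches the end of $u$. So the boundary is consulted only when a decisive position is missing, and then it acts as the choice between the strong and the weak operator.

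(3) The direction from right to left follows from (1). For the converse, by monotonicity it suffices to prove the following for each constant boundary $\mathbf c$: for all large $j<|u|$, the formula $\psi$ has the same value under $\models_{\mathbf c}$ on $u_{0j}$ as on $u$. We use induction on $\psi$, for all $u$ simultaneously. Again only fixed-point formulas need an argument.

If the value on $u$ is $c$, then it is $c$ on every prefix, by (1) and monotonicity. Otherwise $u$ has a first decisive position $k$. By induction, for all large $j$ the finitely many strict subformulas of $\psi$ have the same values on $u_{kj}$ as on $u_k$. By (1) they then have the same values on $u_{ij}$ as on $u_i$, for every $i\le k$. So $k$ is also the first decisive position of $u_{0j}$, and it yields the same value. ∎

**Example 3.3.** Let $\varphi=(\mathbf X(b\mathbf Ua))\,\mathbf U\,c$. Every nonempty finite prefix of $\{a,b\}^\omega$ or of $\{b\}^\omega$ leads to $(b\mathbf Ua)\wedge\varphi$. However,
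$$\mathit{af}(\varphi,\{a,b\}^\omega)=\varphi,\qquad \mathit{af}(\varphi,\{b\}^\omega)=(b\mathbf Ua)\wedge\varphi .$$
Accordingly $\{a,b\}^\omega\{c\}^\omega$ satisfies $\varphi$ and $\{b\}^\omega\{c\}^\omega$ does not. So no limit transition can repair the automaton whose states are the formulas $\mathit{af}(\varphi,u)$, even though $\varphi$ is a $\mu$-formula. △

## 4 The Master Theorem at Limits

Fix a formula $\varphi$ of length $n$. By Lemma 3.2(2), computing $\mathit{af}(\varphi,u)$ at a limit amounts to evaluating all the formulas $\varphi^x$ on $u$. The method of [11] is to guess *advice*, namely which strong subformulas hold cofinally and which weak ones hold from some point on. The advice is then checked by monitoring $\mu$- and $\nu$-formulas. But Example 3.3 shows that these monitors need advice of their own at every earlier limit.

Two observations stop this regress. First, all formulas that are ever needed lie in one family of exponential size. Second, on a suitable suffix the advice can be read off from facts that are established *before* the limit.

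### 4.1 Variants and Profiles

We recall the two maps of [11]. For a set $X$ of strong formulas, $\psi[X]_\nu$ commutes with all connectives except the strong ones, and
$$(\psi_1\mathbf U\psi_2)[X]_\nu=\begin{cases}\psi_1[X]_\nu\,\mathbf W\,\psi_2[X]_\nu&\text{if }\psi_1\mathbf U\psi_2\in X,\\ \mathbf{ff}&\text{otherwise.}\end{cases}$$
For a set $Y$ of weak formulas, $\psi[Y]_\mu$ commutes with all connectives except the weak ones, and
$$(\psi_1\mathbf W\psi_2)[Y]_\mu=\begin{cases}\mathbf{tt}&\text{if }\psi_1\mathbf W\psi_2\in Y,\\ \psi_1[Y]_\mu\,\mathbf U\,\psi_2[Y]_\mu&\text{otherwise.}\end{cases}$$
The pair $\mathbf M,\mathbf R$ is treated like the pair $\mathbf U,\mathbf W$. So $\psi[X]_\nu$ is a $\nu$-formula and $\psi[Y]_\mu$ is a $\mu$-formula.

A *variant* is obtained from a subformula of $\varphi$ by exchanging some operators with their partners and replacing some fixed-point subformulas by $\mathbf{tt}$ or $\mathbf{ff}$. Let $\mathcal V$ consist of all variants and the two constants. Then $|\mathcal V|\le n4^n+2$. The set $\mathcal V$ is closed under subformulas and under the three maps $\psi^x$, $\psi[X]_\nu$ and $\psi[Y]_\mu$. Let
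$$\mathcal C=\mathcal V\cup\{\mathbf F\psi,\mathbf G\psi\mid\psi\in\mathcal V\}.$$

**Definition 4.1.** A *profile* $\sigma$ assigns to each $\chi\in\mathcal C$ a Boolean function $\sigma_\chi$ of the proper subformulas of $\chi$. The product $\sigma\tau$ substitutes $\tau_\psi$ for each variable $\psi$ in each $\sigma_\chi$. The *decided part* and the *record* of $\sigma$ are
$$\begin{aligned}\mathrm{dec}(\sigma)&=\{(\chi,b)\mid\sigma_\chi\text{ is the constant }b\},\\ \mathrm{rec}(\sigma)&=\mathrm{dec}(\sigma)\cap\{(\mathbf F\psi,1),(\mathbf G\psi,0)\mid\psi\in\mathcal V\}.\end{aligned}$$
The profile of a word is $\pi(u)=(\mathit{af}(\chi,u))_{\chi\in\mathcal C}$. We write $\mathrm{dec}(u)$ and $\mathrm{rec}(u)$ for those of $\pi(u)$.

There are $2^{2^{O(n)}}$ profiles. The product is associative, and $\mathrm{dec}(\sigma)\subseteq\mathrm{dec}(\sigma\tau)$. We use four further facts.

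- **(P1)** $\pi(uv)=\pi(u)\pi(v)$, by Lemma 3.2(1).
- **(P2)** If $|u|$ is a limit, then $\mathrm{dec}(u)=\mathrm{dec}(u_{0j})$ for all large $j<|u|$, by Lemma 3.2(3).
- **(P3)** If $v$ is a factor of $u$, then $\mathrm{rec}(v)\subseteq\mathrm{rec}(u)$. For prefixes this follows from (P1). For suffixes, note that $(\mathbf F\psi,1)\in\mathrm{rec}(u)$ iff $u_k\models_{\mathbf 0}\psi$ for some $k<|u|$, and dually for $\mathbf G$.
- **(P4)** Let $|u|$ be a limit. A $\mu$-formula $\chi\in\mathcal C$ holds on $u$ iff $(\chi,1)\in\mathrm{dec}(u)$, and a $\nu$-formula $\chi\in\mathcal C$ fails on $u$ iff $(\chi,0)\in\mathrm{dec}(u)$. This follows from Lemma 3.2(2), since $\chi^{\mathbf 0}=\chi$ in the first case and $\chi^{\mathbf 1}=\chi$ in the second.

### 4.2 Settled Words and the Limit Rule

The next notion takes the place of the stable words of [11].

**Definition 4.2.** A word $u$ of limit length is *settled* if $\mathrm{rec}(u_i)=\mathrm{rec}(u)$ for all $i<|u|$.

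By (P3), every word of limit length has a settled suffix.

**Theorem 4.3 (Transfinite Master Theorem).** Let $u$ be a settled word of any limit length. Let $X$ be the set of strong $\psi\in\mathcal V$ with $u\models\mathbf{GF}\psi$, and let $Y$ be the set of weak $\psi\in\mathcal V$ with $u\models\mathbf{FG}\psi$. Then for every $\psi\in\mathcal V$:

1. $\psi$, $\psi[X]_\nu$ and $\psi[Y]_\mu$ hold at the same positions of $u$;
2. if $\psi$ is strong, then $\psi\in X$ iff $u\models\mathbf F(\psi[Y]_\mu)$;
3. if $\psi$ is weak, then $\psi\in Y$ iff $u\models\mathbf G(\psi[X]_\nu)$.

*Proof.* Since $u$ is settled, (P4) shows that every $\mu$-formula of $\mathcal V$ holds either nowhere or cofinally. Likewise, every $\nu$-formula of $\mathcal V$ fails either nowhere or cofinally. We use induction on $\psi$. Constants, literals, Boolean connectives and $\mathbf X$ are immediate.

*Case $\psi$ strong.* The map $[Y]_\mu$ keeps the root operator, so by induction $\psi$ and $\psi[Y]_\mu$ hold at the same positions. The latter is a $\mu$-formula of $\mathcal V$. Hence $\psi$ holds nowhere or cofinally, which proves (2). If it holds nowhere, then $\psi\notin X$ and $\psi[X]_\nu=\mathbf{ff}$, as required. If it holds cofinally, then $\psi\in X$ and the decisive positions for $\psi$ are cofinal. Weakening the root operator therefore changes no truth value, and (1) follows by induction.

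*Case $\psi$ weak.* By induction $\psi$ and the $\nu$-formula $\psi[X]_\nu$ hold at the same positions. Hence $\psi$ fails nowhere or cofinally, which proves (3). In the first case $\psi\in Y$ and $\psi[Y]_\mu=\mathbf{tt}$. In the second case $\psi\notin Y$ and the decisive positions are cofinal, so strengthening the root operator changes no truth value. ∎

**Corollary 4.4 (Limit rule).** There is a function $\mathrm{Lim}$ from subsets of $\mathcal C\times\{0,1\}$ to profiles, computable in time $2^{O(n)}$, such that $\pi(u)=\mathrm{Lim}(\mathrm{dec}(u))$ for every settled word $u$.

*Proof.* Let $D=\mathrm{dec}(u)$. By (P4), parts (2) and (3) of the theorem say
$$\psi\in X\iff(\mathbf F(\psi[Y]_\mu),1)\in D,\qquad \psi\in Y\iff(\mathbf G(\psi[X]_\nu),0)\notin D,$$
for strong and weak $\psi$ respectively. The right-hand sides depend only on which strict subformulas of $\psi$ belong to $X$ and $Y$. So $D$ determines both sets by recursion. By Lemma 3.2(2) and part (1) of the theorem, for $\psi\in\mathcal V$ we have
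$$\begin{aligned}u\models_x\psi&\iff(\psi^x[Y]_\mu,1)\in D,\\ u\models_x\mathbf F\psi&\iff x(\mathbf F\psi)=1\ \text{ or }\ (\mathbf F(\psi^x[Y]_\mu),1)\in D,\\ u\models_x\mathbf G\psi&\iff x(\mathbf G\psi)=1\ \text{ and }\ (\mathbf G(\psi^x[X]_\nu),0)\notin D.\end{aligned}$$
For arbitrary $D$ we take these equivalences as the definition of $\mathrm{Lim}(D)$, using the first one that applies. ∎

## 5 Constructing Deterministic Automata for LTL Formulas

At every limit the automaton must know the start of a settled suffix, without knowing in advance when the limit will come. It therefore cuts its input into a bounded number of segments and keeps their profiles on a stack. A cut is dropped as soon as the suffix starting there has the same record as the suffix starting at the previous cut.

We define the priority automaton $\mathcal A_\varphi$ as follows.

**States.** A *stack* is a sequence $(\sigma_1,\dots,\sigma_k)$ of profiles such that
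$$\mathrm{rec}(\sigma_r\cdots\sigma_k)\supsetneq\mathrm{rec}(\sigma_{r+1}\cdots\sigma_k)\qquad\text{for all }1\le r<k.\tag{$*$}$$
Its height $k$ is at most $2|\mathcal V|+1$. The states are the stacks and a sink $\bot$. The initial state is the empty stack. The priority of a stack is its height, and $\bot$ has priority $0$.

**Successor transitions.** On reading a letter, push its profile. If the new sequence violates $(*)$, let $r$ be the least violating index, and replace the entries from index $r$ on by their product. We call this a *collapse at $r$*. The result is a stack of height $r$.

**Limit transitions.** For a nonempty stack let $\sigma'=\mathrm{Lim}(\mathrm{dec}(\sigma_k))$, and set
$$\ell(\sigma_1,\dots,\sigma_k)=(\sigma_1,\dots,\sigma_{k-1},\sigma'),$$
provided that this is a stack and $\mathrm{dec}(\sigma')=\mathrm{dec}(\sigma_k)$. In all other cases $\ell$ returns $\bot$.

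**Acceptance.** Let $x_0$ be the boundary that is $1$ exactly on weak formulas, so that $\varphi^{x_0}=\varphi$. A nonempty stack is accepting if $(\sigma_1\cdots\sigma_k)_\varphi$ maps $x_0$ to $1$.

**Lemma 5.1.** $\mathcal A_\varphi$ is coherent.

*Proof.* Suppose that a run from some state is defined below a limit $\lambda$. We show that all dominant states have the same image under $\ell$. This is clear if the run meets $\bot$. Otherwise let $k\ge1$ be the least cofinal height. Choose a time $t_0$ of height $k$ such that all heights in $[t_0,\lambda)$ are at least $k$. Let $H$ be the set of times of height $k$ in this interval.

The first $k-1$ entries are constant on $[t_0,\lambda)$. A limit in $(t_0,\lambda)$ belongs to $H$ iff $H$ is cofinal below it. Hence, if $t<t'$ are consecutive elements of $H$, then $t'$ is a successor and is reached by a collapse at $k$. The $k$-th entry is unchanged on $[t,t')$ and is then multiplied on the right, so its decided part does not shrink. At limits in $H$, its decided part is preserved by the definition of $\ell$.

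So $\mathrm{dec}(\sigma_k)$ is nondecreasing along $H$, and therefore eventually constant. Since $\ell$ depends only on this set and on the first $k-1$ entries, the claim follows. ∎

**Lemma 5.2.** After a nonempty prefix $u_{0t}$ of a word $u$, the state of $\mathcal A_\varphi$ is $(\pi(u_{i_1i_2}),\dots,\pi(u_{i_kt}))$ for certain cuts $0=i_1<\dots<i_k<t$.

*Proof.* We define the cuts along with the run. Reading $u[t]$ creates the cut $t$. A collapse at $r$ keeps the first $r$ cuts. A limit of height $k$ keeps the first $k$ cuts, which are eventually constant below it. We use induction on time. Successor steps follow from (P1).

At a limit $\lambda$, let $k$ and $H$ be as in the previous proof, and let $i=i_k$. We first show that $u_{i\lambda}$ is settled. Let $t<t'$ be consecutive elements of $H$. The cut $t$ remains the $(k+1)$-st cut until the collapse at $k$ that leads to time $t'$. By (P3), this collapse means $\mathrm{rec}(u_{it'})=\mathrm{rec}(u_{tt'})$. For large $t\in H$, (P2) and (P3) give
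$$\mathrm{rec}(u_{i\lambda})=\mathrm{rec}(u_{it'})=\mathrm{rec}(u_{tt'})\subseteq\mathrm{rec}(u_{t\lambda}).$$
Since $H$ is cofinal, (P3) implies that $u_{i\lambda}$ is settled.

For large $t\in H$ we have $\mathrm{dec}(u_{it})=\mathrm{dec}(u_{i\lambda})$ by (P2). So Corollary 4.4 gives $\sigma'=\pi(u_{i\lambda})$, and the condition on decided parts holds. Also by (P2), $\mathrm{rec}(u_{i_r\lambda})=\mathrm{rec}(u_{i_rt})$ for all $r\le k$ and all large $t$. So the new sequence satisfies $(*)$. ∎

**Theorem 5.3.** For every formula $\varphi$ of length $n$, one can construct in time $2^{2^{O(n)}}$ a coherent priority automaton with $2^{2^{O(n)}}$ states and $2^{O(n)}$ priorities that accepts a word of limit length iff the word satisfies $\varphi$. In the worst case $2^{2^{\Omega(n)}}$ states are necessary.

*Proof.* By Lemma 5.2 and (P1), the product of the stack after $u$ is $\pi(u)$. Correctness follows from Lemma 3.2(2). A stack consists of $2^{O(n)}$ profiles, which gives the upper bounds.

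The lower bound is the known one for $\omega$-words [1]. Take $\mathbf F\bigwedge_{i\le m}(a_i\vee\mathbf Fb_i)$ and a family $\mathcal S$ of $\lfloor m/2\rfloor$-element subsets of $\{1,\dots,m\}$. List the letters $\{a_i\mid i\notin S\}$ for $S\in\mathcal S$. For $|S'|=\lfloor m/2\rfloor$, appending $\{b_i\mid i\in S'\}\,\emptyset^\omega$ gives a model iff $S'\in\mathcal S$. So different families lead to different states. ∎

## 6 Solving Games of Ordinal Length

Fix a coherent priority automaton $\mathcal A$ with state set $Q$ and $d$ priorities. A play may start in any state, and it determines a run $(q_i)$. A strategy is *positional* if it depends only on the current state and, for Controller, on the current inputs.

We first treat lengths of uncountable cofinality by a reduction to one parity game. We then treat sums of lengths, and finally combine the two.

### 6.1 Repeating Limits

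For a limit $\lambda$ in a play, let $p(\lambda)$ be the priority of the dominant states. We call $\lambda$ *repeating* if the limits $\lambda'$ with $p(\lambda')=p(\lambda)$ are cofinal below $\lambda$.

**Lemma 6.1.**

1. Every limit of uncountable cofinality is repeating.
2. Every play of length at least $\omega^{d+1}$ has a repeating limit $\lambda\le\omega^{d+1}$.

*Proof.* All sufficiently large limits $\lambda'<\lambda$ satisfy $p(\lambda')\ge p(\lambda)$.

(1) Take an increasing $\omega$-sequence of occurrences of a dominant state, starting arbitrarily late. Its supremum $\lambda'$ is smaller than $\lambda$, and $p(\lambda')=p(\lambda)$.

(2) Suppose not, and let $\lambda_{d+1}=\omega^{d+1}$. If $r\ge 1$ and $\lambda_{r+1}$ is a nonzero multiple of $\omega^{r+1}$, then the nonzero multiples of $\omega^r$ are cofinal below it. As $\lambda_{r+1}$ is not repeating, one of them, $\lambda_r$, satisfies $p(\lambda_r)>p(\lambda_{r+1})$. This produces $d+1$ different priorities. ∎

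**Lemma 6.2.** For every $T\subseteq Q$ there is a partition $Q=Q_C\uplus Q_E$, and a positional strategy for each player, with the following properties in plays of any length.

- If the play starts in $Q_C$ and follows Controller's strategy, then $q_\lambda\in T$ at every repeating limit $\lambda$.
- If the play starts in $Q_E$ and follows Environment's strategy, then $q_\lambda\notin T$ at every repeating limit $\lambda$.

The partition and the strategies are computable in time $(|Q||\Sigma|)^{O(d)}$.

*Proof.* We define a parity game. In state $q$, Controller may *claim* that she is content with the limit $\ell(q)$. Environment may then accept or challenge the claim.

| Choice at $q$ | Rank | Continuation |
|---|---|---|
| claim challenged, $\ell(q)\in T$ | $4p(q)$ | jump to $\ell(q)$ |
| claim challenged, $\ell(q)\notin T$ | $4p(q)+1$ | jump to $\ell(q)$ |
| claim accepted | $4p(q)+2$ | ordinary round from $q$ |
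| no claim | $4p(q)+3$ | ordinary round from $q$ |

The last two rows lead to the same vertex. Let $Q_C$ and $Q_E$ be the sets of states won by the two players. In the transfinite game, each player makes the moves that a positional winning strategy prescribes for ordinary rounds.

Fix a player $P$. If $P$ is Controller, call $q$ *open* if her strategy claims at $q$. If $P$ is Environment, call $q$ open if his strategy challenges a claim at $q$. Define a graph $\Gamma$ on the winning region of $P$ with two kinds of edges.

- There is an *ordinary edge* for each round that follows $P$'s strategy. Its rank is $4p(q)+2$ or $4p(q)+3$, where $q$ is its source. We take the rank of $P$'s parity if $q$ is open, and the other rank otherwise.
- Each open $q$ has a *jump edge* to $\ell(q)$, with the rank given in the table.

Every edge is consistent with $P$'s strategy in the parity game. So no edge leaves the region, and the least rank on every closed walk has $P$'s parity. Now consider a transfinite play that starts in the region and follows $P$'s strategy.

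*Claim.* For all times $i<j$ there is a nonempty finite walk in $\Gamma$ from $q_i$ to $q_j$ whose edges start in states visited during $[i,j)$. If $j$ is a limit, the walk can be chosen to end with a jump from a state dominant at $j$.

We use induction on $j$. At a successor we append an ordinary edge. Let $j$ be a limit, and let $C$ be the set of states cofinal below $j$. Applying the induction hypothesis to two late occurrences of a dominant state gives a closed walk inside $C$ through that state. An edge of least rank on this walk starts in a dominant state $q$ and has $P$'s parity. Hence $q$ is open. Moreover $\ell(q)=q_j$, because $q$ is dominant. Take a walk from $q_i$ to a later occurrence of $q$, and append the jump. This proves the claim.

Let $\lambda$ be a repeating limit, with cofinal set $C$. Choose $i$ such that only states of $C$ occur in $[i,\lambda)$, and a limit $\lambda'\in(i,\lambda)$ with $p(\lambda')=p(\lambda)$. The claim gives a walk from $q_i$ to $q_{\lambda'}$ that ends with a jump from a state of priority $p(\lambda)$. It also gives a walk from $q_{\lambda'}$ to a later occurrence of $q_i$.

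Together they form a closed walk inside $C$. Its least rank belongs to a jump from a state $q$ that is dominant at $\lambda$. Since $\ell(q)=q_\lambda$ and this rank has $P$'s parity, we get $q_\lambda\in T$ iff $P$ is Controller. ∎

As a consequence we recover the determinacy of reachability games [7], with the time bound that we need.

**Lemma 6.3.** Let $Z\subseteq Q$, and let $P$ be a player. From every state, either $P$ can avoid $Z$ in plays of any length, or the opponent can force a visit to $Z$ by time $\omega^{d+1}$.

*Proof.* Make every $z\in Z$ absorbing, with $\delta(z,\cdot)=\ell(z)=z$. The automaton stays coherent, and runs are unchanged up to their first visit to $Z$. Apply Lemma 6.2 so that $P$ aims at $Q\setminus Z$ and the opponent aims at $Z$.

In the opponent's region, Lemma 6.1(2) gives a visit to $Z$ by time $\omega^{d+1}$. In $P$'s region no visit to $Z$ is possible, because $\omega^2$ rounds later there would be a repeating limit with its state in $Z$. ∎

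### 6.2 Sums of Lengths

Order $Q$ linearly, with smaller priorities first, and add a greatest element $\infty$. Let $\mathcal A^+$ be the automaton that also remembers the least state seen so far. Its states are the pairs $(m,q)$ with $m\in Q\cup\{\infty\}$ and $q\in Q$, and the priority of $(m,q)$ is $p(q)$. Both $\delta$ and $\ell$ replace $m$ by $\min(m,q)$ and act on $q$ as in $\mathcal A$. Since $m$ is eventually constant below every limit, $\mathcal A^+$ is coherent.

Call an ordinal $\gamma>0$ *determined* if the following holds for every start state and every set $O$ of states of $\mathcal A^+$: either Controller can force the state at time $\gamma$ into $O$, or Environment can force it out of $O$. Let $\mathrm{Win}_\gamma(O)$ be the set of start states of the first kind. We write $\gamma\sim\gamma'$ if both ordinals are determined and $\mathrm{Win}_\gamma=\mathrm{Win}_{\gamma'}$.

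Clearly $1$ is determined. If $\gamma$ and $\gamma'$ are determined, then so is $\gamma+\gamma'$, and $\mathrm{Win}_{\gamma+\gamma'}=\mathrm{Win}_\gamma\circ\mathrm{Win}_{\gamma'}$.

**Lemma 6.4.** Let $\gamma_0\sim\gamma_1\sim\cdots$ and $\gamma=\sum_{i<\omega}\gamma_i$. Then $\gamma$ is determined, and $\mathrm{Win}_\gamma$ depends only on $\mathrm{Win}_{\gamma_0}$. Each value of $\mathrm{Win}_\gamma$ can be computed with $(|Q|+1)^{O(d)}$ evaluations of $\mathrm{Win}_{\gamma_0}$.

*Proof.* Fix $O$, and cut plays into blocks of lengths $\gamma_i$. The *outcome* of a block is the pair $(m',q')$, where $m'$ is the least state from which a round of the block starts and $q'$ is the state reached at its end. This is the state that $\mathcal A^+$ reaches on the block when started with $m=\infty$.

Consider the following parity game on the states of $\mathcal A^+$. In $(m,q)$, Controller names a set $O'\subseteq Q\times Q$ with $(\infty,q)\in\mathrm{Win}_{\gamma_0}(O')$, and Environment picks $(m',q')\in O'$. The game moves to $(\min(m,m'),q')$. The rank is $2p(m')$ if $(\min(m,m'),\ell(m'))\in O$, and $2p(m')+1$ otherwise.

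Take the outcomes of the blocks of any play of length $\gamma$, and assign ranks to them in this way. Eventually $m$ has its final value $m^*$, and every $m'$ is a state cofinal below $\gamma$. Infinitely often $m'$ is dominant, and whenever it is, $\ell(m')=q_\gamma$. So the parity condition holds iff $(m^*,q_\gamma)\in O$.

If Controller wins the parity game, then in each block she forces the set that her strategy names, and so she forces $O$.

If Environment wins it, fix a positional winning strategy, and let $O''$ be the set of all its answers at the current state. Controller cannot force the complement of $O''$ in the block. Otherwise she could name that complement, and his answer would lie outside $O''$. Since the length of the block is determined, Environment can force $O''$. The resulting sequence of outcomes is consistent with his strategy, so he forces the complement of $O$.

Finally, evaluate the nested fixed points for the at most $2d$ ranks, over sets of states of $\mathcal A^+$. This takes $(|Q|+1)^{O(d)}$ applications of the one-step operator. Each application needs one evaluation of $\mathrm{Win}_{\gamma_0}$ for each $m$, on the set of outcomes that lead into the current approximation for their rank. ∎

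By induction, all nonzero ordinals below $\omega^\omega$ are determined. The next lemma says that a sufficiently long final part makes everything before it irrelevant. Let $\eta=\omega^{d+2}$.

**Lemma 6.5.** $\beta+\eta\sim\eta$ for every ordinal $\beta$.

*Proof.* Fix $O$ and a player $P$. Let $W$ be the set of states of $\mathcal A^+$ from which $P$ wins the corresponding game of length $\eta$. Since $i+\eta=\eta$ for all $i<\eta$, a winning strategy keeps the play in $W$ at all times below $\eta$. So from $W$ the opponent cannot force an exit by time $\omega^{d+1}$. By Lemma 6.3, applied to $\mathcal A^+$, player $P$ can stay in $W$ for $\beta$ rounds. Then $P$ wins the remaining $\eta$ rounds. ∎

### 6.3 Arbitrary Lengths

**Theorem 6.6.** For every ordinal $\alpha>0$, the game of length $\alpha$ whose objective is acceptance by $\mathcal A$ is determined. After reading the code of $\alpha$, the winner can be computed in time $c\cdot(|Q||\Sigma|)^{O(d^2)}$, where $c$ is one plus the sum of the coefficients in the code. All $\alpha$ of uncountable cofinality have the same winner, who wins all of them with one positional strategy.

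*Proof.* The last statement follows from Lemmas 6.1(1) and 6.2, with $T$ the set of accepting states.

In general, write $\alpha=\kappa+\rho'$, where $\kappa$ is a multiple of $\omega^{d+3}$ and $\rho'<\omega^{d+3}$. The code of $\alpha$ gives $\rho'$. It also tells which of the following three cases holds.

*Case $\kappa=0$.* Then $\alpha<\omega^\omega$ is determined.

*Case $\kappa$ has uncountable cofinality.* Lemmas 6.1(1) and 6.2, applied to $\mathcal A^+$, show that $\kappa$ is determined and compute $\mathrm{Win}_\kappa$.

*Case $\kappa$ has cofinality $\omega$.* Let $(\xi_i)_{i<\omega}$ be cofinal in $\kappa$. Put $\kappa_0=0$ and $\kappa_{i+1}=\max(\kappa_i,\xi_i)+\eta$. These ordinals stay below $\kappa$, because $\kappa$ is a multiple of $\eta\cdot\omega$. They cut $\kappa$ into blocks of lengths $\beta_i+\eta$. Lemmas 6.5 and 6.4 give $\kappa\sim\eta\cdot\omega=\omega^{d+3}$.

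So $\alpha$ is determined, and $\mathrm{Win}_\alpha$ is a composition of at most $c$ operators. Each of them comes from Lemma 6.2 or is $\mathrm{Win}_{\omega^j}$ for some $j\le d+3$. The latter is evaluated by $j$ nested applications of Lemma 6.4, which gives the time bound. ∎

## 7 Synthesis over the Ordinals

**Theorem 7.1.** For every limit $\alpha$, all games of length $\alpha$ with an LTL objective are determined. The winner is computable in double exponential time from the formula and the code of $\alpha$. For each fixed limit $\alpha$, deciding the winner is 2EXPTIME-complete.

*Proof.* Determinacy and the upper bound follow from Theorems 5.3 and 6.6, since $(2^{2^{O(n)}})^{2^{O(n)}}=2^{2^{O(n)}}$.

For hardness we reduce from length $\omega$, where the problem is 2EXPTIME-hard [17]. Given $\varphi$, add an input $e$ and an output $o$, and let $s=e\vee o$ be a stop signal. For $z\in\{e,o\}$, the formula
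$$\mathit{early}_z=z\vee\big(\neg s\,\mathbf U\,(\neg s\wedge\mathbf Xz)\big)$$
says that there is a first stop, that it is not at a limit, and that $z$ holds there. Obtain $\varphi'$ from $\varphi$ by conjoining $\neg s$ to both arguments of every strong operator, and disjoining $s$ to both arguments of every weak operator. If the first stop is at position $\omega$, or the word has length $\omega$ and no stop, then $\varphi'$ holds iff the first $\omega$ letters satisfy $\varphi$.

Take the objective $\mathit{early}_e\vee(\neg\mathit{early}_o\wedge\varphi')$. The winner of the $\omega$-game for $\varphi$ also wins this game: follow a winning strategy for $\omega$ rounds without stopping, and stop in round $\omega$ if it exists. An opponent who stops earlier loses. ∎

**Theorem 7.2.** Let $\alpha\ge\omega^\omega$ be a limit. The winner of every LTL game of length $\alpha$ has a finite-state winning strategy iff $\alpha$ has uncountable cofinality. For a formula of length $n$, one strategy with $2^{2^{O(n)}}$ states wins at all such lengths.

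*Proof.* The positive part follows from Theorems 5.3 and 6.6. For the converse, let $\alpha$ have cofinality $\omega$. With an input $e$ and an output $a$, consider the objective
$$\mathbf{GF}a\wedge\neg\theta,\qquad\theta=\neg e\wedge\big(\mathbf X(\neg e\,\mathbf U\,(a\wedge\neg e))\big)\,\mathbf U\,e .$$
The formula $\theta$ says that $e$ first occurs at a limit below which $a$ is cofinal. Controller wins by playing $a$ exactly along an increasing cofinal $\omega$-sequence.

Now run a finite-state strategy of Controller against an Environment that never plays $e$, and let $s_i$ be the memory state at time $i$. For a memory state $s$, let $S(s)$ be the set of states visited before time $\omega^\omega$ in such a play started from $s$. Choose $j<\omega$ such that, for every $s$, all of $S(s)$ is visited before time $\omega^j$. For $i<\omega^\omega$ the sets $S(s_i)$ are nonincreasing, so they equal some set $S$ from a time $i_0$ on. Every $s\in S$ then satisfies $S(s)=S$. The set of states cofinal below $\lambda_0=i_0+\omega^{j+1}$ is $S$.

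If some state of $S$ outputs $a$, then Environment wins by playing $e$ at $\lambda_0<\alpha$.

Otherwise, we show by induction that $s_\lambda\in S$ for all $\lambda\in[i_0,\alpha)$. If $\lambda=i+\omega^r$ for some $i\ge i_0$ and some finite $r$, then $s_\lambda\in S(s_i)=S$. Any other $\lambda>i_0$ is a multiple of $\omega^\omega$. Its cofinal set is $S$, so $s_\lambda=s_{\lambda_0}\in S$. Hence $a$ is never played after $i_0$, and Controller loses again. ∎

Theorem 6.6 is not tied to LTL. A first-order objective is a sentence over the order of positions, with one unary predicate for each proposition.

**Theorem 7.3.** For every ordinal $\alpha>0$, all games of length $\alpha$ with a first-order objective are determined, and the winner is computable from the sentence and the code of $\alpha$. If $\alpha$ has uncountable cofinality, the winner has a finite-state winning strategy.

*Proof.* By Büchi's theorem [3], for every MSO sentence one can construct a deterministic ordinal automaton that accepts a nonempty countable word iff the word is a model.

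For a first-order sentence, this automaton is also correct on uncountable words. Otherwise, label a counterexample with its run. The statement that the labels form the run, and that its verdict disagrees with the sentence, is first-order. By the Löwenheim–Skolem theorem it holds in a countable substructure. That substructure is well-ordered, so it is a countable counterexample.

It remains to obtain a coherent priority automaton, for which we use latest appearance records as in [7]. A state is a pair $(L,h)$, where $L$ is a permutation of $Q$ whose first entry is the current state, and $1\le h\le|Q|$. Its priority is $|Q|-h$. To *enter* a state $q$, move $q$ to the front and let $h$ be its previous index. A successor transition enters the successor state. The function $\ell$ sorts the first $h$ entries into a fixed order and then enters $\lim(\{L_1,\dots,L_h\})$.

We argue by induction on limits $\lambda$. Let $C$ be the set of current states cofinal below $\lambda$, and choose $i$ such that only states of $C$ are current from $i$ on. The states that have been current since $i$ always form an initial segment of $L$. Indeed, entering preserves this property, and by induction each intermediate sort permutes only such states.

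So eventually $C$ occupies the first $|C|$ places, the remaining entries are constant, and $h\le|C|$. If $h<|C|$ held from some point on, the entry with index $|C|$ would never become current again. Hence the dominant states are those with $h=|C|$. They all have the same image under $\ell$, and its current state is $\lim(C)$. Now apply Theorem 6.6. ∎

## 8 Discussion

The function $\mathit{af}$, the maps $[X]_\nu$ and $[Y]_\mu$, and the well-founded mutual checking of advice are taken from [11]. Later work turned the Master Theorem into a normal form [18] and extended it to past operators [2, 13], in each case over $\omega$. The stack of Section 5 is in the tradition of latest appearance records and of Colcombet's deterministic factorizations [5].

Limit transitions given by priorities, the transfinite appearance record, and the positional determinacy of reachability games of ordinal length are due to Cristau and Horn [7]. They had earlier reduced a subclass of these games to Muller games [6]. In their games a play ends when a target is reached, so its length is not prescribed. The claims and challenges of Lemma 6.2 are in the spirit of that reduction and of Walukiewicz's treatment of pushdown games [19]. The operators $\mathrm{Win}_\gamma$ are an automata version of Rabinovich's game types, whose stabilization over countable ordinals is proved in [14]. The obstacle in Theorem 7.2, selecting a cofinal $\omega$-sequence, is the one identified in [15].

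Two ingredients carry the new results. The first is the limit rule on a closed family of variants, which keeps the automaton double exponential. It also gives a second reason for having all four of $\mathbf U,\mathbf W,\mathbf M,\mathbf R$ in the syntax: by Lemma 3.2(2), what follows a limit affects the earlier positions only by choosing between partners. The second is the analysis of repeating limits, which reduces all lengths of uncountable cofinality to one parity game. We are not aware of an earlier double exponential bound for LTL determinization or synthesis at lengths from $\omega^\omega$ on, or of an earlier determinacy theorem for first-order objectives at prescribed uncountable lengths.

The double exponential bounds are proved for future operators only. LTL with past is covered by Theorem 7.3, but without such a bound. Whether the techniques of [2, 13] can be combined with the limit rule remains open.
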